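# Recursive PCA of vector time series is asymptotically optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive PCA trains a linear recurrent network with Oja's Hebbian rule. The rule ignores the effect of the weights on past activities, and it can increase the reconstruction error or stop at a local minimum. We show that these defects cost asymptotically nothing in large networks, whatever the dimension of the input. Our results concern the averaged learning equation, started from almost any orthonormal weights. Fix a stationary input with nonsingular innovation covariance, and any gain below one. As the number of neurons grows, the long-run error comes within a factor $1+o(1)$ of the error of PCA applied to the entire discounted past. At every large size where that PCA has a fixed relative eigenvalue gap, Recursive PCA has one solution up to rotation, and learning converges to it. At every size, the error tends to the optimum if the input is temporally uncorrelated, and is nearly optimal for any stationary input if the gain is small.

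*Keywords:* Hebbian learning; Recursive PCA; Multivariate time series; Recurrent neural network; Local minima

## 1. Introduction

A change in a recurrent synapse affects all later states of a network. Gradient methods account for this by carrying derivatives through time (Williams & Zipser, 1989). A Hebbian rule has no such information. It is therefore natural to ask how good a memory such a rule can build, and whether it does much better than the random connections of reservoir models (Maass, Natschläger, & Markram, 2002).

Voegtlin (2005) gave this question a precise form. He applied the subspace rule of Oja (1989) to a linear network that receives its own previous output, and called the result Recursive PCA. He proved that the error of this network measures how well the whole input history can be retrieved. He also found that learning does not minimize that error: it can go uphill, and it can have several attractors. His simulations, all with scalar inputs, suggested that these effects fade in larger networks. His convergence theorem concerns an idealized procedure at small gain, and he left the analysis of the rule itself open.

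Other work addresses neighbouring problems. Without feedback, the error has no spurious local minima (Baldi & Hornik, 1989), and Oja's flow is understood globally (Yan, Helmke, & Moore, 1994). Lipshutz and Lipshutz (2026) prove convergence from almost every initial state for a PCA network with lateral connections, but that network relaxes separately for each input and stores no history. Linear autoencoders of sequences can be computed off-line by matrix decompositions (Sperduti, 2006; Bacciu, Carta, & Sperduti, 2018). Hardt, Ma, and Recht (2018) give global guarantees for learning a restricted class of linear systems, using a teacher and the true gradient. We know of no earlier global guarantee for Recursive PCA with vector input.

In this paper, we prove that the Hebbian rule asymptotically matches the best linear code of the past, recurrent or not. Vector inputs raise a difficulty of their own, because the network must divide its neurons among the directions of the input. Wrong divisions give invariant sets on which the error stays large at every size. We show that almost every trajectory avoids them, without assuming that the weights converge.

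## 2. The network and its learning equation

Let $x_t\in\mathbb R^n$ be a zero-mean stationary series with finite variance. A network of $m$ neurons with gain $0<\alpha<1$ computes

$$y_t=W_xx_t+\sqrt\alpha\,W_yy_{t-1}=Wz_t,\qquad z_t=\begin{bmatrix}x_t\\ \sqrt\alpha\,y_{t-1}\end{bmatrix}.\tag{1}$$

Oja's rule changes $W=[W_x,W_y]$ in proportion to $y_t(z_t-W^Ty_t)^T$. As in Voegtlin (2005), we are interested in the limit of small learning rates, which is described by the averaged equation

$$\frac{dW}{d\tau}=W\,\Sigma(W)\,(I-W^TW).\tag{2}$$

Here $\tau$ is the learning time, and $\Sigma(W)$ is the stationary covariance of $z_t$ when the weights are held at $W$.

We take orthonormal initial weights, $WW^T=I$, and Eq. (2) preserves this condition. "Almost every trajectory" refers to the uniform distribution on these initial weights. A *solution of Recursive PCA* is an orthonormal $W$ whose rows span a principal $m$-dimensional subspace of $\Sigma(W)$.

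Let $\Gamma$ be the innovation covariance of the input, that is, the error covariance of the best linear prediction of $x_t$ from its past. The input has *full rank* if $\Gamma$ is nonsingular. Any stationary series acquires full rank when independent isotropic white noise is added to it, however weak. We assume neither Gaussianity nor a rate of decay of correlations.

Section 3 states the results on learning. Section 4 gives the size of the resulting error, and Section 5 explains the mechanism of the proof.

## 3. Learning the temporal context

### 3.1. The best possible code

Let $E(W)$ be the mean of $|z_t-W^Ty_t|^2$. Repeated application of $W^T$ to $y_t$ retrieves estimates $\bar x_{t-k}$ of past inputs. By Theorem 2 of Voegtlin (2005), the mean of $\sum_{k\ge0}\alpha^k|x_{t-k}-\bar x_{t-k}|^2$ equals $E/(1-\alpha)$. The network thus compresses the discounted past

$$h_t=(x_t,\ \sqrt\alpha\,x_{t-1},\ \alpha\,x_{t-2},\ \dots).$$

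Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance $\Sigma_h$ of this infinite vector. A linear reconstruction of $h_t$ from $m$ numbers has error at least $\sum_{i>m}\lambda_i$, however these numbers are computed. Hence

$$E(W)\ \ge\ E_m^*:=(1-\alpha)\sum_{i>m}\lambda_i.\tag{3}$$

The benchmark $E_m^*$ belongs to an encoder that can read the entire past at every step. The network has only its previous state.

### 3.2. Large networks

**Theorem 1.** *Fix a full-rank input of any dimension, a gain $\alpha\in(0,1)$, and $\varepsilon>0$. There is $m_0$ such that, for every $m\ge m_0$, almost every trajectory of Eq. (2) satisfies*

$$\limsup_{\tau\to\infty}E(W(\tau))\le(1+\varepsilon)E_m^*.\tag{4}$$

**Proof.** See Appendix A. □

This is a relative bound on an error that is exponentially small in $m$. By Eq. (3), neither exact gradients nor a global search of the weights could improve on the Hebbian rule by more than the factor $1+\varepsilon$.

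The words "almost every" cannot be removed. Suppose that the input has two mutually uncorrelated channels, and that the second column of $W_x$ is zero. That column stays zero under Eq. (2). Then $E$ is at least the variance of the second channel, for every $m$.

### 3.3. Networks of any size

In two situations, the same proof needs neither a large network nor full rank.

**Theorem 2.** *(a) If inputs at different times are uncorrelated, then for all $n$, $m$ and $\alpha\in(0,1)$, almost every trajectory satisfies $E(W(\tau))\to E_m^*$.*

*(b) For every $n$ and $\varepsilon>0$ there is $\alpha_0>0$ such that Eq. (4) holds for all $\alpha\le\alpha_0$, all stationary inputs in $\mathbb R^n$, all $m$, and almost every trajectory.*

**Proof.** See Appendix A. □

In case (a), the $\lambda_i$ are the numbers $\alpha^k\sigma_j^2$, where the $\sigma_j^2$ are the principal variances of $x_t$. An optimal code keeps each principal component for as long as its discounted variance exceeds a common threshold. The rule attains the error of this allocation. In case (b), no eigenvalue gap is required.

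### 3.4. Existence and uniqueness of solutions

Rotating the neurons by an orthogonal matrix $\Omega$ replaces $(W_x,W_y)$ with $(\Omega W_x,\Omega W_y\Omega^T)$. This maps solutions to solutions.

**Theorem 3.** *Fix a full-rank input, $\alpha\in(0,1)$ and $\rho\in(0,1)$. For all sufficiently large $m$ such that $\lambda_{m+1}\le(1-\rho)\lambda_m$, Recursive PCA has exactly one solution up to rotation. Almost every trajectory of Eq. (2) converges exponentially to a rotation of this solution.*

**Proof.** See Appendix B. □

We shall see that $\lambda_{i+n}\le\alpha\lambda_i$. With $\rho=1-\alpha^{1/n}$, the gap condition therefore holds for at least one of any $n$ consecutive sizes. Theorem 1 also covers the other large sizes, where we do not claim that the weights converge.

## 4. Influence of the input statistics

**Theorem 4.** *For a full-rank input, all limit points of*

$$\frac{E_m^*}{n\,\alpha^{m/n}(\det\Gamma)^{1/n}}$$

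*as $m\to\infty$ lie in $[1,1/\alpha]$.*

**Proof.** See Appendix C. □

For scalar weights, eigenvalue asymptotics of this kind go back to Parfenov (1984). Together with Theorem 1, the formula shows that the learned error is governed by the unpredictable part of the input.

An untrained network does much worse. The current innovation alone gives $E\ge\operatorname{tr}\big((I-W_x^TW_x)\Gamma\big)$, whose mean over random orthonormal weights is $n\operatorname{tr}\Gamma/(n+m)$. Learning thus replaces a mean error of order at least $1/m$ with an error of order $\alpha^{m/n}$.

## 5. Why local minima stop mattering

The proof of Theorem 1 has three steps.

- **The error becomes small.** Eq. (2) expands volume wherever $E$ exceeds a constant times $1/m$. The space of weights has finite volume, so almost no trajectory remains there. This use of the divergence is in the spirit of Rantzer (2001).
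- **The rule becomes nearly a descent.** The error can increase only through correlations between what the network discards and the inputs that arrive later. These correlations become negligible as $E$ becomes small, uniformly in $m$. The trajectory then settles on a plateau, although the weights may keep moving.
- **Bad plateaus attract almost nothing.** On a bad plateau, a discarded direction has more variance than a stored one. We construct a function of two trajectories which shows that the initial weights staying there form a null set.

The usual results on saddle avoidance concern trajectories that converge to critical points (Lee et al., 2019), and do not cover the last step. We use instead the ideas of two-point Lyapunov functions (Lewowicz, 1980) and of cone conditions at a spectral gap (Mallet-Paret & Sell, 1988). The main difficulty is uniformity in $m$, since stored variances can be exponentially larger than $E$.

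## 6. Conclusion

For the averaged rule and almost all orthonormal initial weights, we have shown the following:

- With full-rank input of any dimension, large networks learn an asymptotically optimal code of the past.
- At large sizes with a fixed relative eigenvalue gap, the weights converge to a solution that is unique up to rotation.
- The error is optimal at every size for temporally uncorrelated inputs, and nearly so for small gains.

Our proof gives no explicit value of $m_0$ and no bound on the learning time. It does not treat finite learning rates, non-orthonormal initial weights, or general inputs with singular $\Gamma$ at large gain.

## Appendix A. Proof of Theorems 1 and 2

### A.1. Notations

Put $r=\sqrt\alpha$, $B=W_x$ and $A=W_y$. For matrices, $X\cdot Y=\operatorname{tr}X^TY$ and $|X|^2=X\cdot X$. For random vectors, $\langle a,b\rangle$ is the mean of $ab^T$, and $\|a\|^2=\operatorname{tr}\langle a,a\rangle$. We omit the index $t$ and write $(Da)_t=ra_{t-1}$, so that $\langle Da,Db\rangle=\alpha\langle a,b\rangle$. Let $v=\|x\|^2$.

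The letter $K$ denotes constants that depend only on $n$ and on a fixed upper bound $\bar\alpha<1$ for $\alpha$. They depend neither on $m$ nor on the input.

Complete $W$ to an orthogonal matrix $U$, and define the discarded signal $e\in\mathbb R^n$ by

$$\begin{bmatrix}y\\e\end{bmatrix}=U\begin{bmatrix}x\\Dy\end{bmatrix},\qquad U=\begin{bmatrix}B&A\\F&C\end{bmatrix}.$$

Then $E=\|e\|^2$, and

$$x=B^Ty+F^Te,\qquad Dy=A^Ty+C^Te.\tag{A1}$$

Since $\|y\|^2+E=v+\alpha\|y\|^2$, we have $E\le v$ and $\|y\|^2\le v/(1-\alpha)$. Define

$$P=\langle y,y\rangle,\qquad G_k=\langle y,D^ke\rangle,\qquad H_k=\langle e,D^ke\rangle,\qquad G=G_0,\qquad S=H_0.$$

Let $p$ be the smallest eigenvalue of $P$, and $s$ the largest eigenvalue of $S$.

For an $m\times n$ matrix $X$, put $\hat X=\begin{bmatrix}0&X\\-X^T&0\end{bmatrix}$. Eq. (2) consists of the first $m$ rows of

$$\dot U=\hat GU.$$

Haar measure on the orthogonal group projects onto the uniform distribution of $W$, so we work with this flow. Networks with $E=0$ are optimal equilibria. From now on, $E>0$.

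Let $\partial_X$ denote differentiation in the direction $\hat XU$, and let $R=\sum_{k\ge0}A^kD^k$. Differentiating Eq. (1) and the definition of $e$ gives

$$\partial_Xy=RXe,\qquad \partial_Xe=-X^Ty+CDRXe.\tag{A2}$$

Define $\mathcal LX=\partial_XG$ and $LX=XS-PX$. Then $\dot G=\mathcal LG$, and

$$\mathcal LX=LX+\sum_{k\ge1}\Big(A^kXH_k^T+G_k(CA^{k-1}X)^T\Big),\tag{A3}$$

$$\dot E=-2|G|^2+2\sum_{k\ge1}(CA^{k-1}G)\cdot H_k.\tag{A4}$$

We measure the correlations of the discarded signal by

$$\omega=\frac{|G|}E+\sum_{k\ge1}\left(\frac{|H_k|}E+\frac{|(P+E)^{-1/2}G_k|}{\sqrt E}\right).$$

The vector $(P+E)^{-1/2}y$ has covariance at most $I$. Hence

$$|H_k|\le r^kE,\qquad |(P+E)^{-1/2}G_k|\le r^k\sqrt E.\tag{A5}$$

Since $A$ and $C$ are contractions, Eq. (A3) gives, for all $T$ and $X$,

$$|T\cdot(\mathcal L-L)X|\le\min(\omega,K)\,\sqrt E\,|(P+E)^{1/2}T|\,|X|.\tag{A6}$$

Taking $T=X=G$ and using $S\le E$, we obtain

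$$\frac d{d\tau}|G|^2\le-|(P+E)^{1/2}G|^2+KE|G|^2.\tag{A7}$$

### A.2. The error becomes small

**Lemma 1.** *For every stationary input, almost every trajectory satisfies*

$$\liminf_{\tau\to\infty}E\le\frac{2(n+1)v}{(1-r)^2m}.$$

**Proof.** For constant $X$, the field $\hat XU$ preserves Haar measure. The divergence of $\hat GU$ is therefore the trace of $\mathcal L$. By Eq. (A3),

$$\operatorname{tr}\mathcal L=\sum_{k\ge0}\operatorname{tr}(A^k)\operatorname{tr}H_k-n\|y\|^2+\sum_{k\ge1}\operatorname{tr}\langle CA^{k-1}y,D^ke\rangle.$$

Let $\nu$ be the trace of the spectral measure of $e$. It is a measure of mass $E$ on the unit circle. The first sum equals

$$\sum_a\int\operatorname{Re}\frac1{1-ar\zeta}\,d\nu(\zeta),$$

where $a$ runs over the $m$ eigenvalues of $A$. Each integrand is at least $1/2$, because $|ar\zeta|<1$. The last sum has modulus at most $r\|y\|\|e\|/(1-r)$. Thus

$$\operatorname{tr}\mathcal L\ge\frac{mE}2-\frac{(n+1)v}{(1-r)^2}.$$

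The Jacobian of the flow is $\exp\int_0^\tau\operatorname{tr}\mathcal L$. It tends to infinity on each trajectory that violates the claim. Its Haar mean is one at all times, so Fatou's lemma shows that these trajectories form a null set. □

### A.3. The rule becomes nearly a descent

Call a network *$\beta$-tame* if

$$\dot E\le-(1-\alpha)|G|^2+\beta^2E^2\qquad\text{and}\qquad\omega\le\beta+\frac{2|G|}{(1-r)E}.\tag{A8}$$

**Lemma 2.** *Let $\beta>0$. A network is $\beta$-tame in each of the following cases:*

*(i) $2r/(1-r)\le\beta$;*

*(ii) the input is temporally uncorrelated;*

*(iii) the input has full rank and $E\le E_0$, where $E_0>0$ depends on the input, $\alpha$ and $\beta$, but not on $m$.*

**Proof.** Eqs. (A4) and (A5) give

$$\dot E\le-2|G|^2+\frac{2r}{1-r}E|G|,\qquad \omega\le\frac{|G|}E+\frac{2r}{1-r}.$$

This proves (i). It also proves tameness whenever $|G|\ge2E/(1-r)$.

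For $k\ge1$, unroll the network $k$ times:

$$y=y^{(k)}+A^kD^ky,\qquad e=e^{(k)}+CA^{k-1}D^ky.$$

Here $y^{(k)}$ and $e^{(k)}$ collect the terms in $x,Dx,\dots,D^{k-1}x$. It follows that

$$G_k=\alpha^kA^kG+\langle y^{(k)},D^ke\rangle,\qquad H_k=\alpha^kCA^{k-1}G+\langle e^{(k)},D^ke\rangle.\tag{A9}$$

Put $\theta=\sum_{k\ge1}\theta_k$, where

$$\theta_k=\frac{|\langle e^{(k)},D^ke\rangle|}E+\frac{|(P+E)^{-1/2}\langle y^{(k)},D^ke\rangle|}{\sqrt E}.$$

The identity $A^TA+C^TC=I$ gives $\sum_{k\ge1}|CA^{k-1}G|^2\le|G|^2$ by telescoping. Substituting Eq. (A9), we find

$$\dot E\le-2(1-\alpha)|G|^2+2\theta E|G|,\qquad \omega\le\theta+\frac{1+\alpha}{1-\alpha}\,\frac{|G|}E.$$

So $\theta\le\beta\sqrt{1-\alpha}$ implies tameness. In case (ii), $\theta=0$.

For (iii), take any sequence of networks, of arbitrary sizes, with $E\to0$ and $|G|\le2E/(1-r)$. It suffices to show that $\theta\to0$. By Eqs. (A5) and (A9), $\theta_k\le Kr^k$. We may therefore fix $k$.

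Iterating Eq. (A1) expresses $D^ix$ as a combination of $y,e,De,\dots,D^ie$ whose coefficients are contractions. Hence

$$|\langle D^ix,e\rangle|\le|G|+\frac E{1-r}=o(\sqrt E).$$

The components of $e/\sqrt E$ are bounded in $L^2$, and they lie in the closed span of the components of $x,Dx,\dots$. They therefore tend weakly to zero. In particular, their correlation with each fixed future input tends to zero. By stationarity,

$$\langle D^ix,D^ke\rangle=o(\sqrt E)\qquad(0\le i<k).\tag{A10}$$

Now consider a scalar variable $\xi=\sum_{i\ge0}c_i^TD^ix$. Projection on the current innovation gives $c_0^T\Gamma c_0\le\|\xi\|^2$. Apply the same inequality to $D^{-1}(\xi-c_0^Tx)$, and continue. Since $\Gamma$ is nonsingular, we obtain

$$|c_i|\le b_i\|\xi\|,\tag{A11}$$

where $b_i$ depends only on $i$, $\alpha$ and the input.

For unit vectors $u$, the variables $u^Te/\sqrt E$ and $u^T(P+E)^{-1/2}y$ have norm at most one. Their first $k$ coefficients are thus uniformly bounded. By Eq. (A10), the two normalized matrices in $\theta_k$ tend to zero in operator norm. Each has $n$ columns, so $\theta_k\to0$. □

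### A.4. Plateaus

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma_0=P\oplus S\oplus\alpha S\oplus\alpha^2S\oplus\cdots$.

**Lemma 3.** *We have $\lambda_{i+n}\le\alpha\lambda_i$. If $\omega\le\delta<1$, then $|\lambda_i-\mu_i|\le\delta(\mu_i+3E)$ for all $i$.*

**Proof.** Deleting the first $n$ coordinates of $h$ leaves $Dh$, whose covariance is $\alpha\Sigma_h$. The first claim follows by interlacing.

Define a linear map $J:(\eta_0,u_0,u_1,\dots)\mapsto(\xi_0,\xi_1,\dots)$ on square-summable sequences by

$$\begin{bmatrix}\xi_k\\\eta_{k+1}\end{bmatrix}=U^T\begin{bmatrix}\eta_k\\u_k\end{bmatrix}.\tag{A12}$$

It is a contraction, since

$$\sum_{k<N}|\xi_k|^2=|\eta_0|^2+\sum_{k<N}|u_k|^2-|\eta_N|^2.$$

It sends $\tilde h=(y,e,De,\dots)$ to $h$, with $\eta_k=D^ky$. As $\|D^Ny\|\to0$, we have $\|h\|=\|\tilde h\|$. Thus $\tilde h$ lies almost surely in the kernel of $I-J^TJ$, on which $J$ is isometric. The covariance $\tilde\Sigma$ of $\tilde h$ therefore has eigenvalues $\lambda_i$.

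The quadratic form of $\tilde\Sigma-\Sigma_0$ at $(\eta,u_0,u_1,\dots)$ is

$$2\sum_{k\ge0}\eta^TG_ku_k+2\sum_{j\ge0,\ k\ge1}\alpha^ju_j^TH_ku_{j+k}.$$

Its modulus is at most $2\delta\sqrt E\,|(P+E)^{1/2}\eta|\,|u|+2\delta E|u|^2$. Hence

$$(1-\delta)\Sigma_0-3\delta E\le\tilde\Sigma\le(1+\delta)\Sigma_0+3\delta E,$$

and the min–max principle applies. □

Let $\Lambda=\{0,\lambda_1,\lambda_2,\dots\}$. The first claim shows that $\Lambda$ is *sparse* in the following sense. For all $a>0$ and $0<g\le1/2$, the set $\Lambda\cap[0,4a]$ lies within distance $ga$ of a set of at most $K\log(1/g)$ points.

**Lemma 4.** *For every $\delta>0$ there is $\beta=\beta(\delta,n,\bar\alpha)>0$ with the following property. Suppose that all networks with $E\le E_0$ are $\beta$-tame, and that a trajectory has $\liminf E<E_0/2$. Then either $E\to0$, or there is a rational $a>0$ such that $a\le E\le2a$ and $\omega\le\delta$ for all large $\tau$.*

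**Proof.** Let $\ell=\liminf E$, and take $\ell<b\le E_0/2$. Consider any network with $b\le E\le2b$ and $\dot E\ge0$. Eq. (A8) gives $|G|\le K\beta E$, and then $\omega\le K\beta$. For small $\beta$, Lemma 3 places each eigenvalue of $S$ within $K\beta b$ of $\Lambda\cap[0,4b]$.

By sparseness, the values of $E=\operatorname{tr}S$ at such networks lie in a set of measure at most $Kb\beta\log^n(1/\beta)$. For small $\beta$, this is less than $b\sqrt\beta$. So there is a level between $b$ and $(1+\sqrt\beta)b$ on which $\dot E<0$ everywhere. The trajectory goes below this level and cannot cross it again. Letting $b$ decrease to $\ell$ gives

$$\limsup E\le(1+\sqrt\beta)\ell.$$

If $\ell=0$, then $E\to0$. Otherwise $|E-\ell|\le2\sqrt\beta\,\ell$ for large $\tau$, which provides $a$. Integrate the first inequality of Eq. (A8) over $[\tau-1/\ell,\tau]$. This yields a point of the interval where $|G|^2\le K\sqrt\beta\,\ell^2$. By Eq. (A7) and Gronwall's inequality, the same bound holds at $\tau$, with a larger $K$. The second inequality of Eq. (A8) now gives $\omega\le K\beta^{1/4}\le\delta$. □

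### A.5. Bad plateaus attract almost nothing

**Lemma 5.** *For every $0<\epsilon\le1$ there is $\delta=\delta(\epsilon,n,\bar\alpha)>0$ with the following property. For $a>0$, let $Z$ be the set of initial matrices $U$ such that $s-p\ge\epsilon a$ at time zero, while $a\le E\le2a$ and $\omega\le\delta$ for all $\tau\ge0$. Then $Z$ has Haar measure zero.*

**Proof.** The set $Z$ is closed. Rescaling the input only rescales the learning time, so we take $a=1$. We shall choose small constants $g$, $\kappa$ and $\delta$, in that order.

*Step 1: a spectral gap.* The operator $L$ is symmetric. Each of its eigenvalues is an eigenvalue of $S$ minus one of $P$, and is at most 2. Along trajectories from $Z$, Lemma 3 places every nonnegative eigenvalue of $L$ within $16\delta$ of a difference of two points of $\Lambda\cap[0,4]$.

By sparseness, the $2g$-neighbourhood of these differences has measure at most $Kg\log^2(1/g)$. Choose $g\le\epsilon/4$ so that this is less than $\epsilon/4$. Pick $\gamma\in[\epsilon/4,\epsilon/2]$ outside the neighbourhood. If $16\delta\le g$, the spectrum of $L$ stays at distance at least $g$ from $\gamma$ along all these trajectories.

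Define

$$M=3-L,\qquad |X|_M^2=X\cdot MX,\qquad \chi=(L-\gamma)M^{-1}=(3-\gamma)M^{-1}-I.$$

The eigenvalues of $\chi$ have moduli between $g/3$ and 2. With $c=g^2/9$, we get

$$|\chi X|_M\le2|X|_M,\qquad \chi(L-\gamma)=\chi^2M\ge cM.\tag{A13}$$

Moreover,

$$|X|^2+|P^{1/2}X|^2\le|X|_M^2\le3|X|^2+|P^{1/2}X|^2.$$

Since $|G|\le2\delta$, Eqs. (A6) and (A7) imply

$$|T\cdot(\mathcal L-L)X|\le2\delta|T|_M|X|,\qquad \frac d{d\tau}|G|^2\le-\frac13|G|_M^2+K\delta^2.\tag{A14}$$

*Step 2: comparing two trajectories.* Take two trajectories from $Z$, and mark the second with primes. Put $\Xi=(U,y,e)$ and

$$Y=G'-G,\qquad \Delta^2=\|\Xi'-\Xi\|^2=|U'-U|^2+\|y'-y\|^2+\|e'-e\|^2.$$

As operators on random vectors, $R$ has norm at most $K$, and $R'-R=R'(A'-A)DR$ has norm at most $K\Delta$. Also $\|X^Ty\|=|P^{1/2}X|\le|X|_M$. Eq. (A2) then gives

$$\|\partial_Xy\|\le K|X|,\qquad\|\partial_X\Xi\|\le K|X|_M,\qquad\|\partial_X\Xi'-\partial_X\Xi\|\le K\Delta|X|.\tag{A15}$$

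These estimates use no upper bound on $P$. Since

$$\dot\Xi'-\dot\Xi=\partial_Y\Xi+(\partial_{G'}\Xi'-\partial_{G'}\Xi),$$

they imply

$$\frac d{d\tau}\Delta^2\le K\Delta\,(|Y|_M+\delta\Delta).\tag{A16}$$

Next, expand

$$(\mathcal L'-\mathcal L)X=\langle\partial_Xy'-\partial_Xy,e'\rangle+\langle\partial_Xy,e'-e\rangle+\langle y'-y,\partial_Xe'\rangle+\langle y,\partial_Xe'-\partial_Xe\rangle.$$

Using $|T\cdot\langle a,b\rangle|\le\|T^Ta\|\,\|b\|$ and Eq. (A15), we obtain

$$|T\cdot(\mathcal L'-\mathcal L)X|\le K\Delta\,|T|_M|X|_{M'}.\tag{A17}$$

We also need to bound the variation of $\chi$. With $T=M^{-1}Y$, we have $|T|_M\le|Y|$ and

$$Y\cdot\dot\chi Y=-(3-\gamma)\,T\cdot(\dot PT-T\dot S).$$

Here $|T\cdot\dot PT|\le2\|T^T\dot y\|\,\|T^Ty\|\le K\delta|Y|^2$. Also $|\dot S|\le K\delta$, because

$$\langle\dot e,e\rangle=-G^TG+\sum_{k\ge1}CA^{k-1}GH_k^T.$$

Thus $|Y\cdot\dot\chi Y|\le K\delta|Y|^2$.

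Now $\dot Y=LY+(\mathcal L-L)Y+(\mathcal L'-\mathcal L)G'$. Eqs. (A13), (A14) and (A17) give

$$\begin{aligned}\frac d{d\tau}(Y\cdot\chi Y)-2\gamma\,Y\cdot\chi Y&\ge(2c-K\delta)|Y|_M^2-K\Delta|Y|_M|G'|_{M'}\\&\ge c|Y|_M^2-K_1\Delta^2|G'|_{M'}^2,\end{aligned}\tag{A18}$$

provided that $K\delta\le c/2$. The constant $K_1$ depends only on $n$, $\bar\alpha$ and $c$.

*Step 3: a function that must stay nonpositive.* Define

$$w=\kappa+3K_1|G'|^2,\qquad Q(U,U')=Y\cdot\chi Y-w\Delta^2.$$

For small $\delta$, we have $\kappa\le w\le2\kappa$. By Eq. (A14),

$$-\dot w\ge K_1|G'|_{M'}^2-KK_1\delta^2.$$

This cancels the last term of Eq. (A18). Together with Eq. (A16), it gives

$$\dot Q-2\gamma Q\ge c|Y|_M^2-K\kappa\Delta|Y|_M+(2\gamma\kappa-K\kappa\delta-KK_1\delta^2)\Delta^2.$$

Choose $\kappa$ with $K^2\kappa\le c\epsilon\le4c\gamma$. Then choose $\delta$ so that the last bracket is at least $\gamma\kappa$. The right side is now nonnegative, so $Q(\tau)\ge\exp(2\gamma\tau)Q(0)$. But $Q\le2|Y|^2\le32\delta^2$ at all times. Therefore

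$$Q(U,U')\le0\qquad\text{for all }U,U'\in Z.\tag{A19}$$

*Step 4: $Z$ has no density point.* Fix $U\in Z$. Let $X_0$ be a unit eigenvector of $L$ with eigenvalue $s-p\ge\epsilon$. By Eq. (A14), $X\cdot(3-\mathcal L)X\ge(1-2\delta)|X|_M^2$ for every $X$, so $3-\mathcal L$ is invertible. Set

$$X=(3-\mathcal L)^{-1}MX_0.$$

Then $M(X-X_0)=(\mathcal L-L)X$. Pairing with $X-X_0$ gives $|X-X_0|_M\le2\delta|X|$. For $\delta\le1/4$, it follows that $|X-X_0|_M\le4\delta$ and $|X|_M\le3$. Furthermore,

$$\mathcal LX=(s-p)X_0+3(X-X_0).$$

Along the curve $U'=\exp(t\hat X)U$, we therefore have

$$\lim_{t\to0}\frac{Q(U,U')}{t^2}=\mathcal LX\cdot\chi\mathcal LX-w\|\partial_X\Xi\|^2\ge\frac{\epsilon^3}6-K\delta-K\kappa.$$

We require $\kappa$ and $\delta$ to be small enough that this is positive too.

The smooth function $U'\mapsto Q(U,U')$ vanishes at $U$ together with its first derivative, and its Hessian has a positive direction. It is thus positive on a truncated open cone with vertex $U$. By Eq. (A19), this cone misses $Z$. No point of $Z$ is a density point, and Lebesgue's density theorem completes the proof. □

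### A.6. Proof of the theorems

**Lemma 6.** *For every $0<\delta<1$ there is $\beta=\beta(\delta,n,\bar\alpha)\in(0,\delta]$ with the following property. Suppose that all networks with $E\le E_0$ are $\beta$-tame. Then almost every trajectory with $\liminf E<E_0/2$ either has $E\to0$, or satisfies, for all large $\tau$,*

$$\omega\le\delta,\qquad s\le p+\delta E.\tag{A20}$$

**Proof.** Apply Lemma 5 with $\epsilon=\delta$, and let $\delta'\le\delta$ be a bound on $\omega$ for which it holds. Apply Lemma 4 with $\delta'$. The flow preserves null sets. Almost every trajectory therefore avoids, at all rational times, the sets $Z$ for all rational $a$. Unless $E\to0$, this gives Eq. (A20) at large rational times, and by continuity at all large times. □

Consider a network satisfying Eq. (A20). Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $S\oplus\alpha S\oplus\cdots$, so that $t_1=s\le E$. All $m$ eigenvalues of $P$ are at least $s-\delta E$. Hence $\mu_{m+j}\ge t_j-\delta E$, and Lemma 3 gives

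$$\lambda_{m+j}\ge t_j-5\delta E.\tag{A21}$$

For every $k$, the sum $t_1+\dots+t_{nk}$ is at least $(1+\alpha+\dots+\alpha^{k-1})E$. Summing Eq. (A21), we get

$$E_m^*\ge(1-\bar\alpha^k-5nk\delta)\,E.$$

Choose $k$, and then $\delta$, so that the bracket is at least $1/(1+\varepsilon)$. Take $\beta$ from Lemma 6. Both alternatives in that lemma then imply Eq. (4).

For Theorem 1, Lemma 2(iii) provides $E_0$ independently of $m$. By Lemma 1, almost every trajectory has $\liminf E<E_0/2$ once $m$ is large enough.

For Theorem 2(a), all networks are $\beta$-tame for every $\beta$, so we may take any $E_0>2v$. Let $\varepsilon$ tend to zero along a sequence, and use Eq. (3).

For Theorem 2(b), take $\bar\alpha=1/2$, so that $\beta$ depends only on $n$ and $\varepsilon$. By Lemma 2(i), all networks are $\beta$-tame when $\alpha$ is small enough. Again, any $E_0>2v$ will do. □

## Appendix B. Proof of Theorem 3

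### B.1. Convergence

Full rank implies that all $\lambda_i$ are positive, so $E\ge E_m^*>0$. Fix $\delta$ small in terms of $\rho$, $n$ and $\alpha$. Take $\beta$ from Lemma 6 and $E_0$ from Lemma 2(iii). For large $m$, Lemmas 1 and 6 show that almost every trajectory eventually satisfies Eq. (A20).

For large $m$, every solution of Recursive PCA satisfies Eq. (A20) as well. Indeed, being a solution means that $G=0$ and $s\le p$. Then $s$ is the $(m+1)$th eigenvalue of the covariance of $(y,e)$, which is a principal submatrix of $\tilde\Sigma$. Hence $E\le ns\le n\lambda_{m+1}\le E_0$ for large $m$, and tameness gives $\omega\le\beta\le\delta$.

Fix such an $m$ with $\lambda_{m+1}\le(1-\rho)\lambda_m$. Rescale the input so that $\lambda_m=1$, which does not affect Eq. (A20).

For any network satisfying Eq. (A20), Eq. (A21) gives $E/n\le s\le1-\rho+5\delta E$. So $E\le2n$ when $\delta\le1/(10n)$. Also $\mu_m\le\max(p,s)\le p+\delta E$. By Lemma 3,

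$$p\ge1-K\delta,\qquad s\le1-\rho+K\delta.$$

For small $\delta$, any two such networks, equal or not, therefore satisfy

$$p\ge\tfrac12,\qquad X\cdot(PX-XS')\ge\frac\rho2|P^{1/2}X|^2\quad\text{for all }X.\tag{B1}$$

Eqs. (A6) and (B1) now give

$$G\cdot\mathcal LG\le-\Big(\frac\rho2-K\delta\Big)|P^{1/2}G|^2\le-\frac\rho8|G|^2.$$

On almost every trajectory, $G$ thus decays exponentially, and $U$ converges exponentially. The limit has $G=0$ and $s<p$, so it is a solution.

### B.2. Uniqueness

Consider two solutions, and mark the second with primes. For each, $A$ has spectral radius below one. Otherwise, a left eigenvector with eigenvalue of modulus one would annihilate $B$, since $AA^T+BB^T=I$. It would then annihilate $y$, contrary to $p>0$.

It follows that the map $J$ of Eq. (A12) is isometric on finitely supported sequences, and hence everywhere. Running Eq. (A12) backwards shows that its range contains all finitely supported sequences. So $J$ is orthogonal, and $\tilde h'=O\tilde h$ with $O=J'^TJ$ orthogonal. By Eq. (A11), square-summable expansions in the components of $\tilde h$, or of $\tilde h'$, are unique.

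Write

$$e'=X^Ty+\sum_{k\ge0}N_kD^ke,$$

and define $X'$ by exchanging the two networks. Eq. (A1) gives

$$D^ky=(A^T)^ky+\sum_{j<k}(A^T)^{k-1-j}C^TD^je.$$

The coefficient of $y$ in $D^ke'$ is thus $(A^kX)^T$. Likewise, for $k\ge1$, the coefficient of $e'$ in $D^ke$ is $(C'A'^{\,k-1}X')^T$. Since $O^{-1}=O^T$, we conclude that

$$y=\Omega y'+\sum_{k\ge0}A^kXD^ke',\qquad |N_k|\le|X'|\quad(k\ge1),$$

for some matrix $\Omega$.

Compute $\langle y,e'\rangle$ from each expansion, using $G=G'=0$:

$$PX+\sum_{k\ge1}G_kN_k^T=XS'+\sum_{k\ge1}A^kX(H_k')^T.$$

Pair this identity with $X$. Eq. (B1) and the bounds $\omega,\omega'\le\delta$ give

$$\rho\,|P^{1/2}X|^2\le K\delta\,|P^{1/2}X|\,(|X|+|X'|).$$

Hence $\rho|X|\le K\delta(|X|+|X'|)$, and the same bound holds for $\rho|X'|$. For small $\delta$, this forces $X=X'=0$.

Then $y=\Omega y'$, and $\Omega$ is orthogonal because the rows of $O^T$ are orthonormal. Consequently,

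$$Bx+ADy=\Omega B'x+\Omega A'\Omega^TDy.$$

The covariance of $(x,Dy)$ is nonsingular, since $\Gamma$ and $P$ are. So $B=\Omega B'$ and $A=\Omega A'\Omega^T$. □

## Appendix C. Proof of Theorem 4

Let $\Theta_k$ be the covariance of $k$ consecutive inputs. Let $f$ be the density of the absolutely continuous part of the spectral measure, relative to normalized length on the circle. We use the multivariate Szegő formula (Wiener & Masani, 1957):

$$\lim_{k\to\infty}(\det\Theta_k)^{1/k}=\det\Gamma=\exp\int\log\det f.\tag{C1}$$

By Lemma 3, the sequence $q_m=\alpha^{-m}\lambda_{m+1}\cdots\lambda_{m+n}$ is nonincreasing. Its limit $q$ satisfies

$$q=\lim_{k\to\infty}\big(\alpha^{-nk(k-1)/2}\lambda_1\cdots\lambda_{nk}\big)^{1/k}.$$

Let $\Sigma_1$ be the covariance of the first $nk$ coordinates of $h$, and $\Sigma_2$ that of the others. Interlacing gives

$$\lambda_1\cdots\lambda_{nk}\ge\det\Sigma_1=\alpha^{nk(k-1)/2}\det\Theta_k.$$

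Hence $q\ge\det\Gamma$.

Conversely, for $\epsilon>0$ we have $\Sigma_h\le(1+\epsilon)\Sigma_1\oplus(1+1/\epsilon)\Sigma_2$, and $\operatorname{tr}\Sigma_2=\alpha^kv/(1-\alpha)$. Thus, with constants independent of $k$,

$$\begin{aligned}\lambda_1\cdots\lambda_{nk}&\le\alpha^{nk^2}\det(I+\alpha^{-k}\Sigma_h)\\&\le K_\epsilon\det\big(\alpha^kI+(1+\epsilon)\Sigma_1\big)\\&=K_\epsilon\,\alpha^{nk(k-1)/2}\det\big((1+\epsilon)\Theta_k+\operatorname{diag}(\alpha^kI_n,\dots,\alpha I_n)\big)\\&\le K'_\epsilon\,\alpha^{nk(k-1)/2}\det\big((1+\epsilon)\Theta_k+\epsilon I\big).\end{aligned}$$

The last step uses $\det(X+Y)\le\det X\,\exp(\operatorname{tr}Y/\epsilon)$, valid for $X\ge\epsilon I$ and $Y\ge0$. Apply Eq. (C1) to the series with covariances $(1+\epsilon)\Theta_k+\epsilon I$. This gives

$$q\le\exp\int\log\det\big((1+\epsilon)f+\epsilon I\big).$$

By monotone convergence as $\epsilon\to0$, we obtain $q=\det\Gamma>0$.

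It follows that $\lambda_{m+n+1}/\lambda_{m+1}=\alpha q_{m+1}/q_m\to\alpha$. Therefore

$$E_m^*=(1+o(1))(\lambda_{m+1}+\dots+\lambda_{m+n}).$$

These $n$ eigenvalues have geometric mean $(1+o(1))(\alpha^m\det\Gamma)^{1/n}$. The ratio of the largest to the smallest is at most $1/\alpha+o(1)$. Their arithmetic mean thus lies between $1$ and $1/\alpha+o(1)$ times their geometric mean. □
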